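\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nvalue}{\textsc{NValue}}
\newcommand{\uses}{\textsc{Uses}}
\newcommand{\disjoint}{\textsc{Disjoint}}
\newcommand{\among}{\textsc{Among}}
\newcommand{\roots}{\textsc{Roots}}
\newcommand{\cardpath}{\textsc{CardPath}}
\newcommand{\alldiff}{\textsc{AllDifferent}}
\newcommand{\valsym}{\textsc{ValSymBreak}}
\newcommand{\E}{\mathbb{E}}

\title{The Backdoor Complexity of Global Constraints\\ under Local Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the dynamic programs that make global constraints
fixed-parameter tractable can be replaced by small strong backdoors.
We prove unconditional lower bounds for polynomial size decompositions
into tables and clauses, with arbitrary auxiliary variables, whose
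subproblems are solved by local propagation. In particular, $k$ value
symmetries can be broken by a dynamic program with $2^k$ states, yet
for suitable symmetries every such decomposition has domains on which
each backdoor has at least $(k!)^{1-o(1)}$ instantiations. The same
bound holds for \nvalue\ and \uses\ on $k$ values if one backdoor must
serve for all domains. These bounds are tight: the worst case is
$k\log k-\Theta(k\log\log k)$ bits. For \cardpath, a backdoor serving
for all domains can need doubly exponentially many instantiations.
Finally, the known backdoors with $2^k$ instantiations for \disjoint,
\among\ and \roots\ have the optimal base. Our main tool is that a
monotone circuit with $L$ gates which accepts only bipartite graphs
with a perfect matching accepts at most $(\log L)^{O(k)}$ of the $k!$
perfect matchings.
\end{abstract}

\section{Introduction}

Many global constraints that are NP-hard to propagate become tractable
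when some parameter $k$ is small. Bessiere et al.\ (2008) identified
two reasons for this. Some constraints, like \disjoint, \among\ and
\roots, have a small decomposition with a strong backdoor. A solver
tries the $2^k$ instantiations of the backdoor, and propagation does
the rest. Others, like \nvalue, \uses\ and the symmetry breaking
constraint \valsym, have a dynamic program with $2^k$ states. A
backdoor is in some ways preferable, since it needs only polynomial
memory and can be left to the solver's own branching. It is therefore
natural to look for equally good backdoors for the second group.

In this paper, we prove that there are none, provided that the
decomposition consists of tables and clauses of polynomial total size
and is solved by local propagation. The right number of instantiations
for the second group is $(k!)^{1-o(1)}$. For the first group, the base
$2$ cannot be lowered. For the meta-constraint \cardpath, the number
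can be doubly exponential. The bounds for \valsym, \disjoint, \among\
and \roots\ hold even if the backdoor is chosen after seeing the
current domains. Those for \nvalue, \uses\ and \cardpath\ concern
backdoors that come with the decomposition, such as cycle cutsets. No
complexity assumption is needed.

Lower bounds on decompositions are usually derived from the size of
monotone circuits (Bessiere et al.\ 2009). Size alone cannot separate
the two groups, because the dynamic programs are themselves monotone
circuits of size about $2^k$. We bound instead the number of solutions
that a single instantiation of the backdoor can account for.

\section{Formal background}

We write $[k]=\{1,\ldots,k\}$ and take logarithms to base 2. An
\emph{instance} of a global constraint specifies its variables, their
declared domains, and any other arguments. A set variable is treated
as a vector of 0/1 variables. A \emph{restriction} replaces the
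declared domains by subsets, as happens during search. A constraint is
\emph{domain consistent} if each value in each domain occurs in a
satisfying tuple drawn from the domains.

A \emph{decomposition} of an instance is a constraint satisfaction
problem over the variables of the instance and any auxiliary finite
domain variables. Its solutions must project onto exactly the
solutions of the instance. Each of its constraints is a table of
allowed tuples, or a clause over literals $V=a$ and $V\neq a$. Its
\emph{size} $S$ is the sum of the domain sizes and the lengths of the
tables and clauses. We assume $S\geq4$. Our lower bounds do not
require the decomposition to be efficiently constructible.
\emph{Propagation} enforces domain consistency on each constraint of
the decomposition until nothing changes. It \emph{fails} if a domain
becomes empty.

Let $B$ be a set of variables of the decomposition. An
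\emph{instantiation} of $B$ gives each of them a value from its
declared domain. An instantiation that uses a removed value fails at
once. We say that $B$ has $b$ \emph{bits} if it has $2^b$
instantiations, so $b=|B|$ for Boolean variables. The set $B$ is a
\emph{strong backdoor}, or simply a \emph{backdoor}, for a restriction
if, under this restriction and each instantiation of $B$, either
propagation fails or a solution exists (Williams, Gomes, and Selman
2003). A backdoor is \emph{fixed} if it is a backdoor for every
restriction. Every cycle cutset is a fixed backdoor.

\section{Monotone circuits}

A \emph{monotone circuit} is built from inputs, constants, and binary
AND and OR gates. We describe a restriction by one input bit for each
variable and value, which is 1 if the value is present. The following
simulation is essentially that of Bessiere et al.\ (2009).

\begin{lemma}\label{lem:sim}
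Let $B$ be a set of variables with $b$ bits in a decomposition of size
$S$. There are $2^b$ monotone circuits with $O(S^3)$ gates each such
that:
\begin{enumerate}
\item every restriction with a solution is accepted by one of them;
\item if a restriction has no solution and $B$ is a backdoor for it,
then all of them reject it.
\end{enumerate}
\end{lemma}
\begin{proof}
For each instantiation of $B$, we build a circuit that accepts iff
propagation does not fail. We keep one bit per value. Auxiliary values
start at 1, and values excluded by the instantiation start at 0. In
each round, a value survives iff it is present and supported in every
constraint on its variable. Support in a table is an OR, over the
tuples containing the value, of the AND of their bits. A value is
supported in a clause iff it satisfies the clause, or some present
value of another variable does. A round thus takes $O(S^2)$ gates, and
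$S$ rounds reach the fixpoint. The output tests that no domain is
empty. Property 1 holds because propagation never removes a value of a
solution. Property 2 is the definition of a backdoor.
\end{proof}

We call these the \emph{circuits of $B$}. We shall apply them to
restrictions that encode bipartite graphs. A graph is identified with
its set of edges, and its two sides are called \emph{rows} and
\emph{columns}.

Let $\chi$ give each vertex an independent uniform colour in
$\{-1,1\}$. Let $G_\chi$ contain all edges between a row and a column
of the same colour. Call $\chi$ \emph{unbalanced} if the numbers of
rows and of columns with colour 1 differ. In this case $G_\chi$ has no
perfect matching.

For $r>1$, a non-empty family $\mathcal F$ of sets is
\emph{$r$-spread} if every set $T$ is contained in at most
$r^{-|T|}|\mathcal F|$ members. We use a standard way to find spread
families (Alweiss et al.\ 2021). Suppose that $\mathcal F$ consists of
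more than $r^j$ sets of size $j$. Choose a maximal set $K$ that is
contained in more than $r^{j-|K|}$ members. Then $|K|<j$, and by
maximality the family
\[
\{M\setminus K : K\subseteq M\in\mathcal F\}
\]
is $r$-spread. We call $K$ an \emph{$r$-core} of $\mathcal F$.

The graphs $G_\chi$ and the next two lemmas are adapted from the lower
bound for perfect matching of Cavalar et al.\ (2025).
Lemma~\ref{lem:spread} is a form of their sunflower lemma for
matchings. We give a short proof from Bonami's inequality. This states
that a real polynomial $f$ of degree at most $t$ in independent
uniform signs satisfies $\|f\|_q\leq(q-1)^{t/2}\|f\|_2$ for $q\geq2$,
where $\|f\|_q=(\E|f|^q)^{1/q}$ (O'Donnell 2014, Theorem 9.21). Recall
that, for multilinear $f$, $\|f\|_2^2$ is the sum of the squared
coefficients.

\begin{lemma}\label{lem:spread}
Let $\mathcal F$ be an $r$-spread family of matchings with at most
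$\ell$ edges each, where $r\geq16\ell q^2$ and $q\geq2$. The
probability that $G_\chi$ contains no member of $\mathcal F$ is at
most $3^{-q}$.
\end{lemma}
\begin{proof}
Let $M$ be uniform in $\mathcal F$, and put
\[
f(\chi)=\E_M\prod_{uv\in M}(1+\chi_u\chi_v).
\]
Then $f(\chi)=0$ iff $G_\chi$ contains no member. Write
$f=1+\sum_{j\geq1}f_j$, with $f_j$ homogeneous of degree $2j$. The
coefficient of $\prod_{v\in W}\chi_v$ is the probability that $W$ is
the vertex set of a submatching of $M$. If $|W|=2j$, at most $j!$
matchings have vertex set $W$, so this coefficient is at most
$j!\,r^{-j}$. The coefficients of $f_j$ are non-negative and sum to
$\E\binom{|M|}{j}\leq\ell^j/j!$. Hence $\|f_j\|_2^2\leq(\ell/r)^j$.

Bonami's inequality gives
$\|f_j\|_q\leq q^j(\ell/r)^{j/2}\leq4^{-j}$, and so
$\|f-1\|_q\leq1/3$. Therefore
$\Pr[f=0]\leq\E|f-1|^q\leq3^{-q}$.
\end{proof}

Given a bound $L\geq4$ on the number of gates, we set
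\[
w=\lceil\log L\rceil,\quad \lambda=\lceil\log(2w)\rceil,\quad
q=32w\lambda,\quad r=32wq^2,\quad D=4r.
\]
Thus $D=O((\log L)^3(\log\log L)^2)$. When we discuss a decomposition
of size $S$, we take $L=O(S^3)$ from Lemma~\ref{lem:sim}, so that
$\log D=O(\log\log S)$. The next proof is Razborov's (1985) method of
approximation, run against an arbitrary spread family.

\begin{lemma}\label{lem:approx}
If a monotone circuit with at most $L$ gates accepts every member of a
$D$-spread family $\mathcal A$ of matchings, then it accepts $G_\chi$
with probability at least $3/4$.
\end{lemma}
\begin{proof}
A family of matchings \emph{accepts} a graph if the graph contains one
of its members. The family is \emph{sparse} if it has at most $r^j$
members of size $j$, for every $j$. We attach to each gate a sparse
family of matchings of size at most $w$. Such a family has at most
$2r^w$ members.

The input for edge $e$ gets $\{\{e\}\}$. The constants 0 and 1 get
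$\emptyset$ and $\{\emptyset\}$. At an OR gate, we start with the
union of the two incoming families. At an AND gate, we start with
those unions of one member from each that are matchings. In both cases
there are at most $4r^{2w}$ members, of size at most $2w$. We then
apply two steps.
\begin{enumerate}
\item While there are more than $r^j$ members of some size $j$, take
an $r$-core $K$ of these members. Replace those of them that contain
$K$ by $K$ itself. Each replacement reduces the number of members, so
there are at most $4r^{2w}$ replacements.
\item The family is now sparse. Delete its members of size above $w$.
\end{enumerate}

Let $M$ be uniform in $\mathcal A$. The probability that $M$ contains
a matching deleted in step 2 at some gate is at most
$L\sum_{j>w}(r/D)^j=L4^{-w}/3\leq1/3$. If it contains none, then by
induction every gate that outputs 1 on $M$ has a family that accepts
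$M$. Here we use that a union of submatchings of $M$ is a matching. So
the output family accepts $M$ with probability at least $2/3$. Its
non-empty members account for at most $\sum_{j\geq1}(r/D)^j=1/3$.
Hence it contains the empty matching, and accepts every graph.

Call a replacement \emph{bad} if $G_\chi$ contains $K$ but none of the
members replaced. By Lemma~\ref{lem:spread} with $\ell=2w$, this has
probability at most $3^{-q}$. If no replacement is bad, then by
induction every gate whose family accepts $G_\chi$ outputs 1 on
$G_\chi$, and so the circuit accepts. Since $r=2^{15}w^3\lambda^2$, we
have $\log r\leq15\lambda$. Some replacement is therefore bad with
probability at most
\[
4Lr^{2w}3^{-q}\leq2^{2+w+30w\lambda-48w\lambda}\leq1/4.\qedhere
\]
\end{proof}

The threshold $D$ does not depend on the number of vertices. This lets
us say something about circuits that accept only a tiny fraction of
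the perfect matchings.

\begin{theorem}\label{thm:match}
Consider graphs with $h$ rows and $h$ columns. Suppose that a monotone
circuit with at most $L$ gates accepts a family $\mathcal A$ of more
than $D^h$ perfect matchings, and let $K$ be a $D$-core of
$\mathcal A$. Then
\[
\Pr[\,\chi\text{ is unbalanced and }G_\chi\text{ is accepted}
\mid K\subseteq G_\chi\,]\geq1/4.
\]
In particular, a monotone circuit with at most $L$ gates that accepts
only graphs with a perfect matching accepts at most $D^h$ perfect
matchings.
\end{theorem}
\begin{proof}
Set the inputs in $K$ to 1, and all other edges that meet a vertex of
$K$ to 0. The resulting circuit, on the remaining vertices, accepts
the $D$-spread family $\{M\setminus K:K\subseteq M\in\mathcal A\}$.
Conditioned on $K\subseteq G_\chi$, the colours of the remaining
vertices are still independent and uniform. By Lemma~\ref{lem:approx}
and monotonicity, the original circuit accepts $G_\chi$ with
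conditional probability at least $3/4$.

As $|K|<h$, some vertex lies outside $K$. Changing its colour makes
any balanced colouring unbalanced. So $\chi$ is balanced with
conditional probability at most $1/2$.
\end{proof}

\section{An example}

The constraint $\nvalue([X_1,\ldots,X_n],N)$ states that the $X_i$
take exactly $N$ distinct values. With $k$ values in total, it is
recognised by an automaton that remembers the set of values seen so
far (Bessiere et al.\ 2008). A state has $k$ bits. A fixed backdoor
needs many more.

\begin{theorem}\label{thm:nvalue}
Consider $\nvalue([X_1,\ldots,X_k],N)$ with $dom(X_i)=[k]$ and $N=k$.
In any decomposition of size $S$, every fixed backdoor has at least
$k\log k-O(k\log\log S)$ bits.
\end{theorem}
\begin{proof}
A restriction of the $X_i$ is a bipartite graph between variables and
values. It has a solution iff the graph has a perfect matching. By
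Lemma~\ref{lem:sim}, the $2^b$ circuits of a fixed backdoor accept
only such graphs, and together they accept all $k!$ perfect matchings.
Theorem~\ref{thm:match} gives $2^bD^k\geq k!$, so
$b\geq k\log(k/(eD))$.
\end{proof}

Thus $(1-o(1))k\log k$ bits are needed even in a decomposition of size
$2^{k^{o(1)}}$. To first order, no choice of auxiliary variables does
better than branching on all of the $X_i$.

Stronger local consistencies do not help. Strong $j$-consistency is
simulated as in Lemma~\ref{lem:sim} by $S^{O(j)}$ gates, using one bit
for each assignment to at most $j$ variables. The bound
$(1-o(1))k\log k$ therefore remains valid when $j\log S=k^{o(1)}$.
Some limit on propagation is necessary, however. The instance above is
an \alldiff\ constraint, which a matching algorithm propagates in
polynomial time (R\'egin 1994). Our hard instances of \uses,
\cardpath\ and \valsym\ can also be solved by matching.

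\section{Backdoors from automata}

We now show that Theorem~\ref{thm:nvalue} is tight. Consider an
automaton that reads the variables of an instance in a fixed order,
and has a complete run on exactly the solutions. Call it
\emph{growing} if its states are subsets of $[k]$, it starts in
$\emptyset$, no transition removes an element, and the legality of a
transition can be decided in polynomial time. The automaton for
\nvalue\ is growing, if we let it keep its state on reading the
correct value of $N$.

The backdoor will record roughly when each element enters the state.
Similar partial orders are used to save space in dynamic programming
over permutations (Koivisto and Parviainen 2010).

\begin{theorem}\label{thm:upper}
Let $1\leq s\leq k$. An instance with a growing automaton on subsets
of $[k]$ has a decomposition with a fixed backdoor of
$k\log\lceil k/s\rceil$ bits. Its size is $2^{O(s)}$ times a
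polynomial in $k$ and the size of the instance.
\end{theorem}
\begin{proof}
The backdoor consists of variables $Z_a\in[\lceil k/s\rceil]$ for
$a\in[k]$. A \emph{code} is a pair $(j,I)$ with
$j\in[\lceil k/s\rceil]$ and $I\subseteq[s]$. It denotes the state
that contains every $a$ with $Z_a<j$ and, for each $i\in I$, the $i$th
smallest $a$ with $Z_a=j$ if there is one.

For the $i$th variable read, we introduce a variable $T_i$ ranging
over triples (code, value, code). Binary tables equate its middle
entry with the variable read, and its last entry with the first entry
of $T_{i+1}$. The first entry of $T_1$ is $(1,\emptyset)$. For each
$i$ and each triple $\tau$, a polynomial size Boolean circuit computes
from the $Z_a$ a bit $E_{i,\tau}$, which says whether $\tau$ denotes a
legal transition. We post this circuit gate by gate, and add the
clause $T_i\neq\tau\vee E_{i,\tau}=1$. The size is as claimed.

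Every solution of the decomposition describes a complete run.
Conversely, the states of a complete run form a chain. We can thus
list $[k]$ so that each state is a prefix of the list. Cut the list
into consecutive blocks of length $s$, the last possibly shorter, and
let $Z_a$ be the block of $a$. Every prefix then has a code, so the
run extends to a solution.

Once the $Z_a$ are instantiated, propagation fixes every gate. What
remains is a tree of binary constraints. On a tree, propagation either
fails or leaves only values that extend to a solution (Freuder 1982).
\end{proof}

The union of the domains left by the instantiations that do not fail
is domain consistent for the original constraint. With
$s=\lceil\log k\rceil$, the decomposition has polynomial size and the
backdoor has at most $k\log k-k\log\log k+O(k)$ bits. Hence, for
polynomial size decompositions of \nvalue, the best fixed backdoor has
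$k\log k-\Theta(k\log\log k)$ bits in the worst case.

\section{Other examples}

\subsection{Uses}

The constraint $\uses([X_1,\ldots,X_n],[Y_1,\ldots,Y_m])$ requires
each value taken by an $X_i$ to be taken by some $Y_j$. The parameter
$k$ is the number of values in the domains of the $Y_j$. The automaton
that collects the values of the $Y_j$ and then checks the $X_i$ is
growing, so Theorem~\ref{thm:upper} applies.

Take $n=m=k$, $dom(X_i)=\{i\}$ and $dom(Y_j)=[k]$. The solutions are
the permutations, so the proof of Theorem~\ref{thm:nvalue} applies as
well. The worst case for fixed backdoors in polynomial size
decompositions is again $k\log k-\Theta(k\log\log k)$ bits.

\subsection{Disjoint, Among and Roots}

The constraint $\disjoint([X_1,\ldots,X_n],[Y_1,\ldots,Y_m])$ forbids
any $X_i$ to equal any $Y_j$. Here $k$ counts the values available to
both sides. For set variables $A$ and $I$,
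$\among([X_1,\ldots,X_n],A,N)$ states that $N=|\{i:X_i\in A\}|$, and
$\roots([X_1,\ldots,X_n],I,A)$ states that $I=\{i:X_i\in A\}$. For
these two, $k$ counts the values whose membership of $A$ is undecided.

Bessiere et al.\ (2008) give fixed backdoors of $k$ bits for all
three. Their decompositions fit our model. A Boolean sum becomes a
chain of partial sums. A test $X_i\in A$ becomes a variable holding
both $X_i$ and the truth value of the test, linked by binary tables to
these two and to each bit of $A$.

To show that these backdoors are essentially optimal, we use a theorem
of Alon and Boppana (1987). For fixed $t\geq3$, a monotone circuit
that detects $t$-cliques in graphs on $m$ vertices has
$\Omega((m/\log m)^t)$ gates. We deal with backdoors that depend on
the domains by a counting argument in the style of Fortnow and
Santhanam (2011).

\begin{theorem}\label{thm:disjoint}
Let $\epsilon>0$. For infinitely many $k$, each of \disjoint, \among\
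and \roots\ has an instance with parameter $k$ and size at most
$2^{\epsilon k}$ with the following property. For every decomposition
of size $S$, there is a restriction for which every backdoor has at
least $(1-\epsilon)k-3\log S$ bits.
\end{theorem}
\begin{proof}
Fix $t\geq3$ with $2/t<\epsilon$, and let $k=th$ for a large even $h$.
The values are $t$ disjoint copies of $[h]$, called blocks, and one
extra value $*$. We consider graphs whose vertices are the subsets of
$[h]$ of size $h/2$. For all blocks $a<a'$ and all vertices $u,v$,
possibly equal, there is a variable $Y_{a,a',u,v}$. Its domain
consists of the copy of $u$ in block $a$, the copy of $v$ in block
$a'$, and $*$. A graph $G$ defines the restriction that removes $*$
from this domain unless $uv$ is an edge of $G$.

Suppose that a set $A$ of block values contains a vertex $u_a$ in each
block $a$. If all the $Y$ variables avoid $A$, then each
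$Y_{a,a',u_a,u_{a'}}$ equals $*$, so the $u_a$ form a $t$-clique.
Conversely, if $A$ consists exactly of the copies of a $t$-clique
$u_1,\ldots,u_t$, then every $Y$ variable can avoid $A$. We complete
the three instances as follows.
\begin{itemize}
\item For \disjoint, add an $X$ variable for each subset of a block of
size $h/2+1$, with this subset as its domain. These variables can all
take values in $A$ iff $A$ has at least $h/2$ values in each block.
\item For \roots, use the same $X$ and $Y$ variables. Fix $I$ to the
positions of the $X$ variables, and let $A$ range over sets of block
values.
\item For \among, let $A$ range over the same sets, and let $W$ be the
number of $Y$ variables. For each value in block $a$, add
$(W+1)(h+1)^{a-1}$ variables fixed to this value. Set
$N=(W+1)(h/2)\sum_{a=1}^t(h+1)^{a-1}$. Working modulo $W+1$ and then
in base $h+1$, the count equals $N$ iff all the $Y$ variables avoid
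$A$ and $A$ has exactly $h/2$ values in each block.
\end{itemize}
Each instance has parameter $k$ and size
$4^hk^{O(1)}\leq2^{\epsilon k}$. The restriction defined by $G$ has a
solution iff $G$ has a $t$-clique.

Suppose that every restriction has a backdoor of at most $b$ bits. We
may assume $b\leq k$ and $S<2^k$. Ignoring variables whose declared
domain is a singleton, there are at most $(S+1)^k\leq2^U$ such
backdoors, where $U=k^2$. Put $m=\lfloor\binom{h}{h/2}/U\rfloor$, and
choose $U$ disjoint groups of $m$ vertices.

Let $\mathcal N$ be any non-empty set of graphs on $m$ vertices
without a $t$-clique. A tuple in $\mathcal N^U$, placed on the groups,
defines a restriction without a solution. Some $B$ of at most $b$ bits
is a backdoor for at least $(|\mathcal N|/2)^U$ of these tuples. In
some coordinate, these tuples therefore use at least half of
$\mathcal N$. Take the OR of the circuits of $B$, and set to 0 every
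edge that is not inside the corresponding group. The resulting circuit
has $O(2^bS^3)$ gates and accepts every graph with a $t$-clique. By
monotonicity, it rejects at least half of $\mathcal N$.

Start with all graphs without a $t$-clique, and repeat this step on
those not yet rejected. None is left after $m^2$ steps. The AND of the
circuits obtained detects $t$-cliques, so
$m^22^bS^3=\Omega((m/\log m)^t)$. As $\log m=h-O(\log k)$, we get
$b\geq(1-2/t)k-3\log S-O(\log k)$.
\end{proof}

Since $\epsilon$ is arbitrary, no polynomial size decomposition of
these constraints always has backdoors with at most $c^k$
instantiations, for any constant $c<2$.

\section{Meta-constraints}

Given a constraint $C$ of arity $p$, the meta-constraint
$\cardpath(N,[X_1,\ldots,X_n],C)$ states that exactly $N$ windows of
$p$ consecutive variables satisfy $C$. With domains of size at most
$d$, dynamic programming enforces domain consistency in $O(d^pn^2)$
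time, which is fixed-parameter tractable in $k=p+d$ (Bessiere et al.\
2008). The automaton for this constraint forgets what it has read, and
the gap between dynamic programming and backdoors is much wider.

\begin{theorem}\label{thm:cardpath}
Let $d\geq2$, and let $n$ be a multiple of $d+2$. There is an instance
of \cardpath\ on a sequence of $n$ variables, with domains of size at
most $d$ and $C=\alldiff$ of arity $d+1$, such that every fixed
backdoor of a decomposition of size $S$ has at least
$n\log d-O(n\log\log S)$ bits.
\end{theorem}
\begin{proof}
The sequence consists of $T=n/(d+2)$ segments. Each segment has a
variable fixed to 0, then $d$ variables with domain $[d]$, then
another variable fixed to 0. We set $N=2T$. A window that meets two
segments contains two zeros and violates $C$. The two windows inside a
segment satisfy $C$ iff its $d$ middle variables form a permutation.
So the solutions are the $(d!)^T$ sequences of permutations.

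Take one circuit of a fixed backdoor, and one segment. Give the
variables of all other segments their full domains. The resulting
circuit accepts only graphs with a perfect matching, so it accepts at
most $D^d$ permutations by Theorem~\ref{thm:match}. By monotonicity,
these include the permutation in this segment of every solution that
the original circuit accepts. Hence the original circuit accepts at
most $D^{dT}$ solutions, and
\[
b\geq T\log\frac{d!}{D^d}\geq Td\log\frac{d}{eD}
=n\log d-O(n\log\log S).\qedhere
\]
\end{proof}

For instance, let $T=2^{\lceil k^{1/4}\rceil}$, where $k=2d+1$, and
let $S$ be polynomial in $n$. Then $D=O(d^{3/4}\log^2d)$, so $b\geq T$
for large $k$. Every fixed backdoor thus has at least
$2^{2^{k^{1/4}}}$ instantiations.

\section{Symmetry breaking}

For a set $\Sigma$ of $k$ permutations of the values,
$\valsym(\Sigma,[X_1,\ldots,X_n])$ requires
\[
\langle X_1,\ldots,X_n\rangle\leq_{\rm lex}
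\langle\sigma(X_1),\ldots,\sigma(X_n)\rangle
\quad\text{for all }\sigma\in\Sigma.
\]
As in Bessiere et al.\ (2008), $\Sigma$ need not be a group. Say that
a value $v$ \emph{breaks} $\sigma$ if $v<\sigma(v)$, and \emph{needs}
$\sigma$ if $v>\sigma(v)$. A sequence is a solution iff every symmetry
needed by one of its values is broken by an earlier value. The
automaton that stores the broken symmetries is growing, so
Theorem~\ref{thm:upper} applies.

We prove a matching lower bound even for backdoors that depend on the
domains. Theorem~\ref{thm:match} is not enough for this. It produces
counterexamples that contain a particular core, and these may be
exponentially rare. We first show that counterexamples are in fact
common, under a distribution that does not depend on the backdoor. The
proof peels off spread pieces as in Kupavskii and Zakharov (2024), and
then applies a second moment bound to their cores.

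\begin{lemma}\label{lem:robust}
Suppose that at most $h!/(2D^h)$ monotone circuits, with at most $L$
gates each, together accept all perfect matchings between $h$ rows and
$h$ columns. Let $\Omega$ be the event that $\chi$ is unbalanced and
one of the circuits accepts $G_\chi$. Then
$\Pr[\Omega]\geq1/(64(h+1))$.
\end{lemma}
\begin{proof}
Assign each perfect matching to one circuit that accepts it. While
some circuit has more than $D^h$ matchings left, take a $D$-core of
them and remove those that contain it. Call the removed set a
\emph{piece} $P$, and its core $K_P$. The pieces are disjoint, and
together they contain at least $h!/2$ matchings. Define
\[
g(\chi)=\sum_P\frac{|P|}{h!}\prod_{uv\in K_P}(1+\chi_u\chi_v).
\]
The product is $2^{|K_P|}$ if $K_P\subseteq G_\chi$, which has
probability $2^{-|K_P|}$, and is 0 otherwise. By
Theorem~\ref{thm:match},
\[
\E[g\,1_\Omega]=\sum_P\frac{|P|}{h!}
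\Pr[\Omega\mid K_P\subseteq G_\chi]\geq\frac18.
\]

The coefficient of $\prod_{v\in W}\chi_v$ in $g$ is the sum of
$|P|/h!$ over those pieces for which $W$ is the vertex set of a
submatching of $K_P$. It is zero unless $W$ has $j$ rows and $j$
columns for some $j$. Every matching in such a piece matches the rows
of $W$ to the columns of $W$. So the coefficient is at most
$j!(h-j)!/h!=1/\binom hj$. There are $\binom hj^2$ such sets $W$ for
each $j$, and hence $\E[g^2]\leq h+1$. The Cauchy--Schwarz inequality
now gives $1/64\leq(h+1)\Pr[\Omega]$.
\end{proof}

With $O(\log k)$ extra symmetries, we can encode a disjunction of
polynomially many matching problems. This gives enough independent
trials to defeat all small backdoors at once.

\begin{theorem}\label{thm:valsym}
For every large $k$, there is an instance of \valsym\ with $k$
symmetries and size polynomial in $k$ with the following property. For
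every decomposition of size $S$, there is a restriction without a
solution for which every backdoor has at least
$k\log k-O(k\log\log S)$ bits.
\end{theorem}
\begin{proof}
Let $a=\lceil5\log k\rceil$ and $h=k-2a$. The symmetries are
$\sigma_j$ for $j\in[h]$, and $\tau_{i,c}$ for $i\in[a]$ and
$c\in\{0,1\}$. For $u\in\{0,1\}^a$, put
$\tau(u)=\{\tau_{i,u_i}:i\in[a]\}$. We use three kinds of value:
\begin{itemize}
\item $\langle u\rangle$ breaks the symmetries in $\tau(u)$;
\item $\langle u,j\rangle$ needs the symmetries in $\tau(u)$ and
breaks $\sigma_j$;
\item $*$ needs $\sigma_1,\ldots,\sigma_h$.
\end{itemize}
To realise this, number these values $3,6,9,\ldots$. A symmetry swaps
such a value $v$ with $v+1$ if $v$ is to break it, and with $v-1$ if
$v$ is to need it. It fixes all other values. The variables are
$X_0,\ldots,X_{h+1}$, and each declared domain contains all the values
$v-1$, $v$ and $v+1$.

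Suppose that we are given a graph $G_u$ with $h$ rows and $h$ columns
for each $u$. Restrict $X_0$ to the values $\langle u\rangle$,
restrict $X_{h+1}$ to $*$, and for $i\in[h]$ restrict $X_i$ to
\[
\{\langle u,j\rangle : u\in\{0,1\}^a,\ ij\in G_u\}.
\]
If $X_0=\langle u\rangle$, then $X_1,\ldots,X_h$ must all use this
$u$, since $\tau(u')\subseteq\tau(u)$ only for $u'=u$. They must also
break all $h$ symmetries $\sigma_j$. Hence the restriction has a
solution iff some $G_u$ has a perfect matching.

Choose independent colourings $\chi_u$. Let $G_u=G_{\chi_u}$ if
$\chi_u$ is unbalanced, and let $G_u$ be empty otherwise. The
resulting restriction never has a solution.

Fix a set $B$ with at most $h!/(2D^h)$ instantiations, and fix $u$. In
the circuits of $B$, set all graphs other than $G_u$ to be empty. The
resulting circuits together accept all perfect matchings. By
Lemma~\ref{lem:robust}, one of them accepts $G_u$ with probability at
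least $1/(64k)$. This event depends only on $\chi_u$. If it occurs,
then by monotonicity a circuit of $B$ accepts the whole restriction,
so $B$ is not a backdoor for it. There are at least $k^5$ choices of
$u$. Hence $B$ is a backdoor with probability at most
$\exp(-k^4/64)$.

We may assume $S<2^k$, as the claim is otherwise trivial. Ignoring
variables whose declared domain is a singleton, $B$ has at most
$\log h!\leq k^2$ variables. So there are at most
$(S+1)^{k^2}\leq2^{k^3}$ choices of $B$. For large $k$ we have
$2^{k^3}\exp(-k^4/64)<1$, and some restriction has none of them as a
backdoor. Every backdoor for this restriction has more than
\[
\log\frac{h!}{2D^h}=k\log k-O(k\log\log S)
\]
bits.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:valsym}, the best polynomial
size decomposition of \valsym\ needs backdoors of
$k\log k-\Theta(k\log\log k)$ bits in the worst case. This is so
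whether or not the backdoor may depend on the domains.

\section{Other related work}

The closest work is that of Bessiere et al.\ (2009). They related
decompositions to monotone circuits, and deduced from Razborov's
(1985) bound that no polynomial size decomposition into clauses
propagates \alldiff\ completely. This corresponds to an empty
backdoor. Cavalar et al.\ (2025) raised the circuit bound for perfect
matching to $2^{k^{1/3-o(1)}}$. Applied to the OR of the circuits of a
fixed backdoor, their result gives $k^{1/3-o(1)}$ bits at polynomial
size. No improvement to the circuit bound could give more than
$k+O(\log k)$ bits in this way. Theorem~\ref{thm:match} and
Lemma~\ref{lem:robust} build on their method to pass this limit and
reach the exact leading term.

Branching has also been studied with arbitrary polynomial time
computation in place of propagation. Paturi and Pudl\'ak (2010) asked
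whether such algorithms can match the best exponential time
algorithms. Drucker, Nederlof, and Santhanam (2016) showed that
several problems with fast dynamic programs have no constructive
witnesses of length polynomial in the parameter, unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
Theorem~\ref{thm:cardpath} is an unconditional counterpart for
propagation, and likewise uses a conjunction of many instances.
W{\l}odarczyk (2024) studies non-constructive certificates, and a
recent preprint (arXiv:2612.19657) proposes hypotheses on linear and
quasilinear witness length. These models are more general than ours,
but their lower bounds are conditional.

Walsh (2007) proved that \valsym\ is NP-hard to propagate. Gaspers and
Szeider (2014) showed that \nvalue, \disjoint\ and \uses\ have no
polynomial kernels for the parameters used here, unless the polynomial
hierarchy collapses. Kernel bounds therefore do not distinguish
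\disjoint\ from the other two, whereas backdoor bounds do.

\section{Conclusions}

We have shown that dynamic programs and backdoors are different
sources of tractability for global constraints, when decompositions
have polynomial size and are solved by local propagation. For
\disjoint, \among\ and \roots, the known $k$ bits are optimal up to a
factor $1+o(1)$. For \valsym, and for fixed backdoors of \nvalue\ and
\uses, the optimum is $k\log k-\Theta(k\log\log k)$ bits. For
\cardpath, a fixed backdoor can need $2^{k^{\Omega(1)}}$ bits.

Several questions remain. Our proofs place the coefficient of
$k\log\log k$ between $1-o(1)$ and $3+o(1)$. We do not know whether
backdoors that depend on the domains can be smaller for \nvalue,
\uses\ or \cardpath. Finally, our bounds do not cover decompositions
that contain matching propagators, search trees that choose different
variables in different branches, or clause learning. These are natural
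places to look for methods that match the dynamic programs in
polynomial space.

\section{References}
\begin{list}{}{\leftmargin=1em\itemindent=-1em\itemsep=2pt}
\item Alon, N., and Boppana, R. 1987. The monotone circuit complexity
of Boolean functions. \emph{Combinatorica} 7(1):1--22.
\item Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved
bounds for the sunflower lemma. \emph{Annals of Mathematics}
194(3):795--815.
\item Bessiere, C.; Hebrard, E.; Hnich, B.; Kiziltan, Z.; Quimper,
C.-G.; and Walsh, T. 2008. The parameterized complexity of global
constraints. In \emph{Proc.\ AAAI}, 235--240. arXiv:0903.0467.
\item Bessiere, C.; Katsirelos, G.; Narodytska, N.; and Walsh, T.
2009. Circuit complexity and decompositions of global constraints. In
\emph{Proc.\ IJCAI}. arXiv:0905.3757.
\item Cavalar, B.; G\"o\"os, M.; Riazanov, A.; Sofronova, A.; and
Sokolov, D. 2025. Monotone circuit complexity of matching. Preprint.
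\item Drucker, A.; Nederlof, J.; and Santhanam, R. 2016. Exponential
time paradigms through the polynomial time lens. In \emph{Proc.\ ESA},
36:1--36:14.
\item Fortnow, L., and Santhanam, R. 2011. Infeasibility of instance
compression and succinct PCPs for NP. \emph{Journal of Computer and
System Sciences} 77(1):91--106.
\item Freuder, E. 1982. A sufficient condition for backtrack-free
search. \emph{Journal of the ACM} 29(1):24--32.
\item Gaspers, S., and Szeider, S. 2014. Guarantees and limits of
preprocessing in constraint satisfaction and reasoning.
\emph{Artificial Intelligence} 216:1--19.
\item Koivisto, M., and Parviainen, P. 2010. A space--time tradeoff
for permutation problems. In \emph{Proc.\ SODA}.
\item Kupavskii, A., and Zakharov, D. 2024. Spread approximations for
forbidden intersections problems. \emph{Advances in Mathematics} 445.
\item O'Donnell, R. 2014. \emph{Analysis of Boolean Functions}.
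Cambridge University Press.
\item Paturi, R., and Pudl\'ak, P. 2010. On the complexity of circuit
satisfiability. In \emph{Proc.\ STOC}.
\item Razborov, A. 1985. Lower bounds on monotone complexity of the
logical permanent. \emph{Mathematical Notes} 37(6):485--493.
\item R\'egin, J.-C. 1994. A filtering algorithm for constraints of
difference in CSPs. In \emph{Proc.\ AAAI}, 362--367.
\item \emph{Unpredictability in fine-grained complexity: The linear
and quasilinear witness hypotheses}. 2026. arXiv:2612.19657.
\item Walsh, T. 2007. Breaking value symmetry. In \emph{Proc.\ CP}.
\item Williams, R.; Gomes, C.; and Selman, B. 2003. Backdoors to
typical case complexity. In \emph{Proc.\ IJCAI}.
\item W{\l}odarczyk, M. 2024. Does Subset Sum admit short proofs?
arXiv:2409.03526.
\end{list}

\end{document}
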